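\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{A Data-Driven Grid that Narrows Uniform Confidence Bands for Estimators with Rough Gaussian Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

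\begin{abstract}\noindent
Interpolation on a grid is usually seen as a way to approximate the sup-$t$ band on a continuum. This paper shows that it can improve on that band. Consider a $\sqrt n$-consistent estimator of $F:[0,1]^d\to\R$ whose Gaussian limit has non-degenerate, weakly correlated increments of H\"older order $H<2/3$, and whose linearisation and covariance estimate are accurate at a stated polynomial rate. A band built on a randomised, data-driven grid is never wider than the bootstrap sup-$t$ band. For large $n$ it loses at most $3/n$ in coverage, with no further assumption on $F$. If $F$ has $s\ge2$ continuous derivatives, with $s$ unknown but at most a chosen order, the critical value falls by at least $n^{-H/(2s-2H)}$, up to logarithmic factors. In the Gaussian shift experiment, under a spectral condition, no valid band attains a better exponent. For distributional difference-in-differences and logistic distribution regression, under density and regularity conditions and with $s=2$, the exponent is $1/6$ in every dimension.
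\end{abstract}

\section{Introduction}

A uniform confidence band for a function $F$ on $\X\subset\R^d$ is normally computed at finitely many nodes and joined up by interpolation, as in the analysis of counterfactual distributions by \citet{cfm}. \citet{tsyawo} makes the interpolation step explicit. For a twice continuously differentiable target and a $\sqrt n$-consistent estimator with a Donsker representation, he shows that $L_n=\omega(n^{1/4})$ nodes per axis reproduce the limiting coverage of the continuous-index sup-$t$ band. He also notes that data-driven choices of the grid have lacked a formal basis. First-order theory cannot supply a preferred choice, because all sufficiently fine grids lead to the same limit.

This paper compares grids at the next order, where the continuous-index band ceases to be the ideal. The errors of distribution-type estimators have rough paths, and interpolation trims their peaks. If increments over a distance $\delta$ have size $\delta^H$, a grid with $L$ cells per axis lowers the largest error by about $L^{-H}$. Against this stands a scaled interpolation bias of about $\sqrt nL^{-s}$ when $F$ has $s$ derivatives. The two balance at
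\begin{equation}\label{eq:beta}
L\approx n^{1/(2s-2H)},\qquad L^{-H}\approx n^{-\beta},\qquad \beta:=\frac{H}{2(s-H)}.
\end{equation}
There are two obstacles to collecting this gain. The smoothness of $F$ is unknown and cannot be certified from data. Moreover, the limit process is in general neither pivotal nor Markov, so there are no formulae for its supremum.

Three results are proved. They assume a Gaussian limit with non-degenerate, weakly correlated increments of order $H<2/3$ (Condition~\ref{cond:rough}). The first two also assume a polynomially accurate linearisation and covariance estimate (Condition~\ref{cond:est}).

First, a band with a randomised, data-driven grid is never wider than the bootstrap sup-$t$ band, and for large $n$ its coverage is lower by at most $3/n$ (Theorem~\ref{thm:valid}). The conditions concern only the estimation error. No differentiability or self-similarity is asked of $F$.

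Second, if $F$ has $s$ continuous derivatives, where $s$ lies between $2$ and a maximal order chosen by the user, the same band reduces the critical value by at least $n^{-\beta}$, up to logarithmic factors (Theorem~\ref{thm:width}). For $H=1/2$ and $s=2$, the gain is $n^{-1/6}$, and about $n^{1/3}$ nodes per axis deliver it. The usual band would need about $n^{5/6}$ more observations to be as narrow.

Third, the exponent $\beta$ is optimal in the Gaussian shift experiment, under a spectral condition on the covariance (Theorem~\ref{thm:lower}). This holds among all bands, including those that know $s$ and are valid only for smooth targets.

Earlier work on grids asks when discretisation is harmless. Besides \citet{tsyawo}, \citet{vcc} do this for quantile regression processes, and \citet{imai} obtains sharp growth conditions and selection rules for kernel estimators. Second-order gains from smoothing an empirical distribution function are classical under quadratic loss \citep{read,reiss,gl}. In the uniform norm, \citet{gn} and \citet{wcy} show that smoothed distribution functions retain the first-order limit. The gap between the continuous and discrete maxima of Brownian motion is described by \citet{agp}. That recentring can improve a confidence set is a form of the Stein effect; see \citet{brown} and \citet{hc} in finite dimensions, and \citet{bd} for nonparametric confidence balls. The results below give a rate for this effect for uniform bands, in any dimension and with an estimated covariance.

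For densities and regression functions, honest bands cannot adapt to smoothness, because a local bump may be both undetectable and as tall as the band \citep{low,gw}. Undetectable bumps exist here too. However, they are small relative to the band, so they matter only if they sit where the estimation error peaks. The main technical step shows that this rarely happens.

Section~\ref{sec:frame} sets up the interpolation scheme and describes the bias that a band can tolerate. Section~\ref{sec:inf} gives the algorithm and the three theorems. Section~\ref{sec:ex} verifies the conditions in examples, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\paragraph{Notation:} Throughout, $\X=[0,1]^d$, $\alpha\in(0,1)$ is fixed, and $\ell:=\log n$. Points are compared in the maximum norm $|\cdot|$, and $\mathbf e_k$ is the $k$th unit vector. For a bounded function $h$ and a positive weight $\sigma$, let $\|h\|:=\sup_\X|h|$, $\|h\|_\sigma:=\|h/\sigma\|$ and $\osc_h(u):=\sup_{|x-y|\le u}|h(x)-h(y)|$. The letter $\mu$ denotes a finitely supported signed measure on $\X$, and $\mu(h):=\int h\,d\mu$. Positive constants $c,C$, and the threshold implicit in ``large $n$'', depend only on $\alpha$, $d$, the tuning constants and the constants in the hypotheses. The relation $a\lesssim b$ means $a\le C\ell^Cb$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. Outer probabilities are used where needed.

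\section{Interpolation Framework}\label{sec:frame}

\subsection{Partial interpolation on $\R^d$}

Fix an integer $\bar s\ge2$, the largest smoothness to be exploited, and a constant $\kappa>0$. Let $K$ be the smallest power of two with $K\ge\ell^\kappa$. A \emph{candidate} is a pair $(L,\gamma)$ of integer powers of two with
\[
\max\{K,n^{1/(2\bar s)}\}\le L\le n^{3/8},\qquad 1/K\le\gamma\le1 .
\]
Divide $\X$ into cubic \emph{cells} of side $1/L$, with vertex set $\X^L$, and into \emph{blocks} of side $K/L$. Let $I_L$ denote multilinear interpolation on the cells. Let $\Pi_L$ denote tensor-product Lagrange interpolation on the blocks, using $\bar s$ equally spaced points per side, end points included. The interpolation residual and the partially interpolated version of an estimator $\widehat F$ are
\begin{equation}\label{eq:R}
R_L:=(\id-I_L)(\id-\Pi_L),\qquad \widehat F_{L,\gamma}:=\widehat F-\gamma R_L\widehat F .
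\end{equation}
When $\bar s=2$, one has $R_L=\id-I_L$, so $\widehat F_{L,\gamma}$ is a weighted average of $\widehat F$ and the interpolant studied by \citet{tsyawo}. For larger $\bar s$, the operator $\Pi_L$ supplies a curvature correction. In all cases, $R_L$ annihilates constants and $R_Lh$ vanishes on $\X^L$.

For an integer $s$, let $\mathcal F_s(M)$ be the set of functions whose partial derivatives of orders $0,\dots,s$ are continuous and bounded by $M$. Taylor's theorem on each block gives
\begin{equation}\label{eq:bias}
\|R_LF\|\le CM(K/L)^s\qquad\text{for }F\in\mathcal F_s(M),\quad 2\le s\le\bar s .
\end{equation}

\subsection{Rough Gaussian limits}

Let $Z$ be a continuous centred Gaussian process on $\X$ with covariance $\Sigma$, and write $\Delta^k_\delta Z(x):=Z(x+\delta\mathbf e_k)-Z(x)$. A continuous centred Gaussian process $V$ is a \emph{summand} of $Z$ if $\V[\mu(V)]\le\V[\mu(Z)]$ for all $\mu$. Equivalently, $Z$ is distributed as $V$ plus an independent Gaussian process. Let $\sigma$ be the weight that determines the shape of the band, typically the standard deviation of $Z$.

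\begin{condition}[Roughness of order $H$]\label{cond:rough}
There are $H\in(0,2/3)$ and $\eta,c_0,C_0>0$ for which the following hold.
\begin{enumerate}[(a)]
\item For all coordinates $k,l$, all $0<\delta\le u$, and all $x,y$ at which the increments are defined,
\[
\big|\Cov\big(\Delta^k_\delta Z(x),\Delta^l_uZ(y)\big)\big|
\le C_0(\delta u)^H\Big(\frac{\delta}{u+\ind{k=l}|x_k-y_k|}\Big)^{\eta}.
\]
\item For each $k$ and $\delta\in(0,1]$, $Z$ has a summand $V$ such that $\V[V(x)]\ge c_0\delta^{2H}$ for all $x$, $\Cov(V(x),V(y))=0$ whenever $|x_k-y_k|\ge\delta$, and $\E\|V\|\le C_0\delta^H\sqrt{\log(2/\delta)}$.
\item The constant process $c_0\xi$, with $\xi$ standard normal, is a summand of $Z$. Also, $\V[Z(x)]\le C_0$, $c_0\le\sigma\le C_0$, and $\sigma$ is $C_0$-Lipschitz.
\end{enumerate}
\end{condition}

Part (a) says that increments have size at most $\delta^H$ and decorrelate across scales and locations. Part (b) says that there is fresh noise at every scale. It is a form of local non-determinism in the sense of \citet{pitt}. From now on, the tuning constant is taken to satisfy
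\begin{equation}\label{eq:kappa}
\kappa>6+8H/\eta .
\end{equation}
An upper bound on $H/\eta$ is the only knowledge of these constants that the procedure uses.

\subsection{Coverage surplus and tolerable interpolation error}

Let $t_\alpha$ be the $(1-\alpha)$-quantile of $\|Z\|_\sigma$. For a candidate $(L,\gamma)$, suppressed in the notation, and a bounded function $g$, define
\begin{gather*}
p(g,t):=\Prob\big[\|Z-\gamma R_LZ+g\|_\sigma\le t\big],\qquad
\Gamma:=p(0,t_\alpha)-(1-\alpha),\\
N(g):=\inf\big\{a>0:\ p(g/a,t_\alpha)\ge1-\alpha+\Gamma/2\big\}.
\end{gather*}
Thus $\Gamma$ is the surplus coverage that interpolation creates in the absence of bias. The functional $N$ measures a bias against the largest multiple of it that leaves half of the surplus.

\begin{lemma}\label{lem:key}
Under Condition~\ref{cond:rough} and \eqref{eq:kappa}, the following hold for large $n$ and every candidate.
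\begin{enumerate}[(i)]
\item $\Gamma\ge c\gamma L^{-H}\ell^{-4H/\eta}$. The functional $N$ is a seminorm with $N(g)\le C\|g\|/\Gamma$, and $N(g)\le1$ if and only if $p(g,t_\alpha)\ge1-\alpha+\Gamma/2$.
\item If $\gamma=1/K$ and $\osc_h(u)\le\ell u^H$ for all $u\ge n^{-1/2}$, then $N(\gamma R_Lh)\le1/4$.
\item If $\mu(e)^2\le\V[\mu(Z)]$ for all $\mu$, then $N(\gamma R_Le)\le n^{-c}$.
\end{enumerate}
\end{lemma}

Part (i) bounds the surplus from below. Part (ii) implies that sampling noise will not be mistaken for a harmful bias. Part (iii) concerns the Cameron--Martin unit ball, which consists of shifts that no test detects reliably. Such shifts are negligible in the seminorm $N$, although they need not be negligible at the scale $L^{-H}$ in the uniform norm. This is what allows the data to choose the grid.

\section{Inference}\label{sec:inf}

\subsection{Gaussian approximation}

Let $Z_n:=\sqrt n(\widehat F-F)$, where $F$ is bounded and $\widehat F$ is computed from i.i.d.\ observations $\mathcal W_1,\dots,\mathcal W_n$. Let $\G_n$ be their empirical process, and let $\pi(x):=\lfloor nx\rfloor/n$ coordinate-wise.

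\begin{condition}[Linear representation with a rate]\label{cond:est}
There are mean-zero influence functions $\psi_x$, $x\in\X$, with covariance $\Sigma$ and $\E\exp(\sup_x\psi_x^2/C_0)\le2$. There are also a positive estimator $\widehat\sigma$, a positive semi-definite estimator $\widehat\Sigma$ on $\pi(\X)$, and $\lambda>3H/8$, such that for $n\ge C_0$, on an event $\Omega_n$ of probability at least $1-1/n$,
\[
\sup_{x\in\X}|Z_n(x)-\G_n\psi_{\pi(x)}|\le n^{-\lambda},\qquad
\|\widehat\sigma-\sigma\|\le n^{-\lambda},\qquad
\max_{\pi(\X)^2}|\widehat\Sigma-\Sigma|\le n^{-2\lambda}.
\]
\end{condition}

Given the data, let $Z^*$ be centred Gaussian with covariance $\widehat\Sigma(\pi(x),\pi(y))$, and write $\widehat\Prob$ for its law. The Gaussian multiplier bootstrap has this form. Bootstrap probabilities are treated as exact. With $\widehat t$ the $(1-\alpha)$-quantile of $\|Z^*\|_{\widehat\sigma}$ under $\widehat\Prob$, the continuous-index benchmark is
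\[
\widetilde{\mathcal C}_n(x):=\big[\widehat F(x)\pm n^{-1/2}\,\widehat t\,\widehat\sigma(x)\big],\qquad x\in\X .
\]

\subsection{Computation algorithm}

\begin{algorithm}[Sup-$t$ band with a data-driven grid]\label{alg}\quad
\begin{enumerate}
\item For each candidate $(L,\gamma)$, put $\widehat p(g):=\widehat\Prob[\|Z^*-\gamma R_LZ^*+g\|_{\widehat\sigma}\le\widehat t\,]$ and compute
\[
\widehat\Gamma:=\widehat p(0)-(1-\alpha),\qquad
\widehat N:=\inf\big\{a>0:\ \widehat p(\gamma\sqrt nR_L\widehat F/a)\ge1-\alpha+\widehat\Gamma/2\big\}.
\]
\item Give the candidate the weight $\widehat w:=\big(\widehat\Gamma\,n^{-4(\widehat N-1/2)_+}\big)^{\ell}$ if $\widehat\Gamma>0$, and zero otherwise. Give the benchmark the weight $w_0:=n^{-\ell}$.
\item Draw one option with probability proportional to its weight.
\item If the benchmark is drawn, return $\mathcal C_n:=\widetilde{\mathcal C}_n$. If $(L,\gamma)$ is drawn, return
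\[
\mathcal C_n(x):=\big[\widehat F_{L,\gamma}(x)\pm n^{-1/2}(\widehat t-\widehat\Gamma/\ell)\,\widehat\sigma(x)\big],\qquad x\in\X.
\]
\end{enumerate}
\end{algorithm}

The rule favours the narrowest band whose observed residual is tolerable. The random draw prevents near ties between candidates from distorting coverage. It is the exponential mechanism of \citet{mt}; the use of stable selection to protect inference is developed by \citet{zj}.

\subsection{Validity and width of confidence bands}

Write $F\in\mathcal C$ for the event that $F(x)\in\mathcal C(x)$ for all $x\in\X$.

\begin{theorem}\label{thm:valid}
Suppose that Conditions~\ref{cond:rough} and~\ref{cond:est} and \eqref{eq:kappa} hold. The band $\mathcal C_n$ is nowhere wider than $\widetilde{\mathcal C}_n$. For large $n$,
\[
\Prob[F\in\mathcal C_n]\ \ge\ \Prob[F\in\widetilde{\mathcal C}_n]-\frac3n ,
\qquad
\big|\Prob[F\in\widetilde{\mathcal C}_n]-(1-\alpha)\big|\le n^{-3H/8}.
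\]
\end{theorem}

The threshold for $n$ depends on the data-generating process only through the constants in the two conditions. In particular, $F$ may change with $n$ and may have features at the scale of any candidate grid.

\begin{theorem}\label{thm:width}
Under the assumptions of Theorem~\ref{thm:valid}, let $F\in\mathcal F_s(M)$ with $2\le s\le\bar s$, and let $\beta$ be as in \eqref{eq:beta}. For large $n$, with probability at least $1-2/n$, the half-width of $\mathcal C_n(x)$ is at most
\[
n^{-1/2}\big(\widehat t-n^{-\beta}\ell^{-C}\big)\widehat\sigma(x)\qquad\text{for all }x\in\X,
\]
and $|\widehat t-t_\alpha|\le n^{-3H/8}$.
\end{theorem}

Since $\beta<3H/8$, the gain is of larger order than the errors of the bootstrap itself.

\subsection{Optimality of the exponent}

The \emph{Gaussian shift experiment} consists of $n$ independent copies of $F+Z$, with $\Sigma$ and $\sigma$ known. A lower bound needs some regularity of $\Sigma$, since otherwise the fine oscillations of the data could reveal too much about the coarse part of the noise. Write $\widehat\mu(\omega):=\int e^{i\omega'x}\mu(dx)$.

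\begin{condition}[Spectral regularity]\label{cond:spec}
There are a finite symmetric measure $\nu$ on $\R^d$ and functions $\varphi_x$ such that, for all $\mu$, all $x,y\in\X$ and all $u\ge0$,
\begin{gather*}
\V[\mu(Z)]\ge\int|\widehat\mu|^2d\nu,\qquad
\Sigma(x,y)=\int e^{i\omega'y}\varphi_x(\omega)\,\nu(d\omega),\\
\int_{|\omega|\ge u}(1+|\varphi_x|^2)\,d\nu\le C_0(1+u)^{-2H}.
\end{gather*}
\end{condition}

\begin{theorem}\label{thm:lower}
Suppose that Conditions~\ref{cond:rough} and~\ref{cond:spec} hold, and fix $s\ge2$ and $M>0$. In the Gaussian shift experiment, for large $n$, every possibly randomised estimator $\check F$ and every $t>0$ satisfy
\[
\inf_{F\in\mathcal F_s(M)}\Prob_F\big[\sqrt n\|\check F-F\|_\sigma\le t\big]\le\Prob\big[\|Z\|_\sigma\le t\big]+n^{-\beta}\ell^{C}.
\]
In particular, suppose that, at each $F\in\mathcal F_s(M)$, a band has coverage at least $1-\alpha-n^{-\beta}$ and has half-width at most $n^{-1/2}t\sigma$ with probability at least $1-n^{-\beta}$. Then $t\ge t_\alpha-n^{-\beta}\ell^C$.
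\end{theorem}

The sample mean satisfies Condition~\ref{cond:est} in this experiment, whatever the bounded function $F$. The three theorems therefore identify the best attainable critical value there as $t_\alpha-n^{-\beta+o(1)}$. Requiring validity for every bounded $F$, and not knowing $s\le\bar s$, leaves the exponent unchanged.

\section{Examples}\label{sec:ex}

Let $\mathcal W=(Y,W)$ with $Y\in\R^d$, and let $G(x\mid W):=\Prob[Y\le x\mid W]$. The \emph{mixed derivatives} of a function are the $\partial^\iota$ with $\iota\in\{0,1\}^d$. Call the influence functions \emph{of threshold type} if
\[
\psi_x=a(x,W)\big(\ind{Y\le x}-G(x\mid W)\big)
\]
and the following hold uniformly in $W$. Given $W$, the outcome $Y$ has Lipschitz marginal distribution functions and a density bounded away from zero on a fixed open cube $\X^+\supset\X$. The mixed derivatives of $a(\cdot,W)$ are bounded, and $\inf_\X\E[a(x,W)^2]>0$.

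\begin{lemma}\label{lem:ex}\quad
\begin{enumerate}[(i)]
\item Influence functions of threshold type satisfy Condition~\ref{cond:rough} with $H=\eta=1/2$ and $\sigma^2(x)=\Sigma(x,x)$. They also satisfy Condition~\ref{cond:spec} if the mixed derivatives of $a(\cdot,W)$ and $G(\cdot\mid W)$ are uniformly bounded and Lipschitz on $\X^+$.
\item Suppose that the law of $Y$ given $W$ is as above. The following estimators have influence functions of threshold type and satisfy Condition~\ref{cond:est} with $\lambda=1/5$ and plug-in $\widehat\Sigma$ and $\widehat\sigma$.
\begin{itemize}
\item Any fixed non-zero linear combination of group-wise empirical distribution functions, where the group label $W$ takes finitely many values, each with positive probability.
\item Any fixed non-zero linear combination of logistic distribution regression coefficients, provided that $G(x\mid W)=1/(1+e^{-W'\theta(x)})$ on $\X$, $\theta$ has bounded mixed derivatives, $W$ is bounded and $\E[WW']$ is non-singular.
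\end{itemize}
\item Every stationary field on $\R^d$ whose restriction satisfies Condition~\ref{cond:rough} satisfies Condition~\ref{cond:spec}. For each $H\in(0,2/3)$, one such field has $\Sigma(x,y)=1+\sum_k\exp(-|x_k-y_k|^{2H})$ and constant $\sigma$.
\end{enumerate}
\end{lemma}

The first case of (ii) includes the counterfactual distribution and the distributional treatment effect in the difference-in-differences model simulated by \citet{tsyawo}, with group and period labels sampled at random. Theorem~\ref{thm:valid} then allows the outcome densities to be discontinuous everywhere. If the target is twice continuously differentiable, Theorem~\ref{thm:width} gives $\beta=1/6$ for every $d$. Quantile regression coefficients have influence functions of the same algebraic form, with $Y$ the conditional rank, but the conditions are not verified for them here.

\section{Conclusion}\label{sec:concl}

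For estimators satisfying Conditions~\ref{cond:rough} and~\ref{cond:est}, the choice of grid affects precision as well as computation. A data-driven grid narrows the sup-$t$ band at a polynomial rate when the target is smooth, and costs at most $3/n$ in coverage when it is not. The exponent of the gain depends on the roughness of the noise and the smoothness of the target, and not on the dimension.

The results have three limitations. The bounds match only up to logarithmic factors. The lower bound is proved in the Gaussian shift experiment, and not in each underlying sampling model. Finally, the construction is asymptotic: its constants are conservative, no finite-sample performance is claimed, and it uses $\widehat F$ between the nodes, so it saves no computation.

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Auxiliary Results}

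Condition~\ref{cond:rough} is in force in this section, $n$ is large, and $\epsilon:=L^{-H}$.

\subsection{Elementary bounds}

\paragraph{Modulus of continuity.} Part (a) gives $\V[Z(x)-Z(y)]\le C|x-y|^{2H}$. By Dudley's entropy bound and Gaussian concentration, $\E\|Z\|\le C$, and $\osc_Z(u)$ has mean at most $Cu^H\sqrt{\log(2/u)}$ and Gaussian tails at scale $Cu^H$, for $u\le1$. Hence $t_\alpha\le C$ and, w.o.p.,
\begin{equation}\label{eq:mod}
\osc_Z(u)\le\ell u^H\qquad\text{for all }u\ge1/n .
\end{equation}

\paragraph{The residual operator.} Write $R_Lh=h-I_Lh-P_Lh$ with $P_L:=(\id-I_L)\Pi_L$. On each block, $|R_Lh|$ is at most $C$ times the oscillation of $h$ on that block. Markov's polynomial inequality bounds the second derivatives of $\Pi_Lh$ on a block by $C(L/K)^2\osc_h(K/L)$. Multilinear interpolation has error at most $CL^{-2}$ times this bound, so
\begin{equation}\label{eq:pilot}
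\|P_Lh\|\le CK^{-2}\osc_h(K/L).
\end{equation}
The functions $I_Lh$ and $P_Lh$ are continuous and polynomial on each cell. Their Lipschitz constants are at most $CL\osc_h(1/L)$ and $CL\|P_Lh\|$. Consequently, if $u\le1/L$ and $\osc_h(v)\le\ell v^H$ for all $v\ge u$, then
\begin{equation}\label{eq:Rh}
\|R_Lh\|\le C\ell\epsilon,\qquad \osc_{R_Lh}(u)\le C\ell u^H .
\end{equation}

\paragraph{The coverage function.} By part (c), write $Z=Z^\circ+c_0\xi$ with independent terms. Put
\[
U:=Z^\circ-\gamma R_LZ^\circ,\qquad M_\pm(g):=\sup_\X\{\pm(U+g)-t\sigma\}.
\]
Since $R_L$ annihilates constants, integrating out $\xi$ gives
\begin{equation}\label{eq:Psi}
p(g,t)=\E\,\Psi\big(M_+(g),M_-(g)\big),\qquad
\Psi(m_+,m_-):=\big(\Phi(-m_+/c_0)-\Phi(m_-/c_0)\big)_+ ,
\end{equation}
where $\Phi$ is the standard normal distribution function. The function $\Psi$ is Lipschitz and non-increasing in each argument. It is the positive part of a function with bounded second derivatives, so
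\begin{equation}\label{eq:semi}
\tfrac12\Psi(m+v)+\tfrac12\Psi(m-v)\ge\Psi(m)-C|v|^2 .
\end{equation}
It follows from \eqref{eq:Psi}, also for $\gamma=0$, that
\begin{equation}\label{eq:lip}
|p(g,t)-p(g',t')|\le C\big(\|g-g'\|+|t-t'|\big).
\end{equation}
The function $p$ is even in $g$, and it is log-concave in $(g,t)$ because Gaussian measures are log-concave \citep{borell}. In particular, $p_0(t):=\Prob[\|Z\|_\sigma\le t]$ is Lipschitz and log-concave, and $p_0(C)\ge1-\alpha/4$. Hence its difference quotients are at least $c$ on $[t_\alpha-c,t_\alpha+c]$.

\paragraph{Increments at several scales.} Given $k$, $\delta\le1$ and an integer $J$, put $\delta_j:=4^{-j}\delta$ and
\begin{equation}\label{eq:D}
D_j(x):=\delta_j^{-H}\{Z(x\pm\delta_j\mathbf e_k)-Z(x)\},\qquad j=1,\dots,J,
\end{equation}
with the plus sign if and only if $x_k\le1/2$. By (a), $|\Cov(D_i(x),D_j(x))|\le C4^{-\eta|i-j|}$. The covariance matrix of $D(x)$ therefore has spectral norm at most $C$, for every $J$. By (b),
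\begin{equation}\label{eq:lnd}
\V\big[Z(x)\mid Z(y):|y_k-x_k|\ge u\big]\ge c_0u^{2H},\qquad 0<u\le1.
\end{equation}
Thus each $D_j(x)$ has conditional variance at least $c$ given the others, and the inverse covariance matrix has trace at most $CJ$.

\subsection{The location of the maximum}

Let $T:=Z-t_\alpha\sigma$. The next three lemmas say that the near-maximisers of $T$ are close together, avoid the nodes, and avoid any given thin slab. They are unchanged if $Z$ is replaced by $-Z$ or $\pm Z^\circ$. The first is proved by adding an independent copy of part of the noise, a device familiar from the study of multiple peaks \citep{dez}.

\begin{lemma}\label{lem:tie}
Let $S\subset\X$ be compact, $u\in(0,1]$ and $a>0$. The probability that two points $x,y\in S$ with $|x-y|\ge u$ both satisfy $T\ge\max_ST-a$ is at most $Cau^{-H}\sqrt{\log(2/u)}$.
\end{lemma}

\begin{proof}
Let $E_k$ be the event that such a pair exists with $|x_k-y_k|\ge u$. Write $Z=Z'+V$, with $V$ the summand in (b) for $(k,u)$, and let $V'$ be an independent copy of $V$. Then $Z+rV'$ is distributed as $Z'+\sqrt{1+r^2}\,V$, so
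\[
\E\max_S(T+rV')-\E\max_ST\le r^2\E\|V\|/2 .
\]
Given $Z$, the conditional mean of $\max_S(T+rV')-\max_ST$ is non-negative. On $E_k$, it is at least $-a+r\E\max\{V'(x),V'(y)\}\ge-a+cru^H$. Taking $r=2a/(cu^H)$ gives $a\Prob[E_k]\le Ca^2u^{-H}\sqrt{\log(2/u)}$. Sum over $k$.
\end{proof}

\begin{lemma}\label{lem:gap}
For each candidate $L$, with probability at least $1-(1-\alpha)/4$,
\[
\max_\X T-\max_{\X^L}T\ge c\,\epsilon\,\ell^{-4H/\eta}.
\]
\end{lemma}

\begin{proof}
Let $\hat x$ maximise $T$ over $\X^L$, and put $m(x,y):=|x-y|^H\ell^{-2}$. Apply Lemma~\ref{lem:tie} with $S=\X^L$, each dyadic $u\in[1/L,1]$, and $a=(2u)^H\ell^{-2}$. With probability at least $1-C\ell^{-1/2}$,
\begin{equation}\label{eq:margin}
T(\hat x)-T(y)\ge m(\hat x,y)\qquad\text{for all }y\in\X^L.
\end{equation}

Use \eqref{eq:D} with $k=1$, $\delta=L^{-1}\ell^{-4/\eta}$ and a constant $J$. For nodes $x$ and $y$, split $y-x$ into coordinate steps. Each non-zero step has length at least $1/L$, so (a) gives
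\[
|\Cov(D_j(x),Z(x)-Z(y))|\le C|x-y|^H\ell^{-4}.
\]
W.o.p., $|D(x)|\le\ell$ at every node. On that event, the bound on the inverse covariance matrix shows that $r(x,y):=\E[Z(x)-Z(y)\mid D(x)]$ satisfies $|r(x,y)|\le m(x,y)/3$.

Let $E_x$ be the event that $T(x)-T(y)-r(x,y)\ge m(x,y)/2$ for all nodes $y$. It is independent of $D(x)$. When $|r|\le m/3$, the event $E_x$ forces $x=\hat x$, and \eqref{eq:margin} implies $E_{\hat x}$. There are polynomially many nodes, so $\sum_x\Prob[E_x]\le2$, and
\[
\Prob\big[\max_jD_j(\hat x)\le1\big]\le o(1)+2\max_x\Prob\big[\max_jD_j(x)\le1\big].
\]
For fixed $x$, the average $J^{-1}\sum_j(D_j(x)-1)_+$ has mean at least $c$. Its variance is at most $C/J$ by the Gaussian Poincar\'e inequality. By Chebyshev's inequality, the last display is at most $o(1)+C/J$. Choose $J$ to make this less than $(1-\alpha)/4$. If some $D_j(\hat x)>1$, then $\max_\X T-T(\hat x)\ge\delta_j^H-C\delta_j\ge\delta_J^H/2$.
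\end{proof}

\begin{lemma}\label{lem:slab}
For every slab $S=\{x\in\X:|x_k-z|\le w\}$ with $z\in[0,1]$ and $w>0$,
\[
\Prob\big[\max_ST\ge\max_\X T-w^H\big]\le Cw^c .
\]
\end{lemma}

\begin{proof}
One may assume that $w$ is small. Use \eqref{eq:D} with $\delta=1$ and the largest $J$ such that $4^{-J}\ge4w$. Let $\hat x$ be a maximiser of $T$ over $S$, chosen as a function of $Z|_S$. On the event in question, $D_j(\hat x)\le C_1$ for all $j$, because $\sigma$ is Lipschitz.

With probability at least $1-Cw$,
\begin{equation}\label{eq:energy}
\sup_{x\in\X}\sum_{j\le J}D_j(x)^2\le CJ .
\end{equation}
On a net of mesh $w^2$, this follows from the spectral norm bound, a chi-squared tail bound and $\log(1/w)\le CJ$. It extends to each half of $\X$ because $\osc_Z(w^2)\le w^H$ with probability at least $1-Cw$.

Condition on $Z|_S$, which fixes $\hat x$, and reveal the $D_j(\hat x)$ in order. Then $D_j(\hat x)=m_j+s_j\xi_j$, where $m_j$ and $s_j$ are predictable and the $\xi_j$ are independent standard normal variables. In coordinate $k$, the $j$th point is at distance at least $\delta_j/2$ from $S$ and from the earlier points. Hence $c\le s_j\le C$ by \eqref{eq:lnd} and (a).

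Outside an event of probability $Cw^c$, \eqref{eq:energy} holds and $\sum_j\xi_j^2\le2J$. Then $\sum_jm_j^2\le CJ$, so $\chi_j:=\ind{|m_j|\le C_2}$ equals one for at least $J/2$ indices, if $C_2$ is large enough. When $\chi_j=1$, the conditional probability that $D_j(\hat x)>C_1$ is at least some $c_1\in(0,1)$. Therefore
\[
\E\prod_{j\le J}\ind{D_j(\hat x)\le C_1}(1-c_1)^{-\chi_j}\le1 .
\]
The required probability is at most $Cw^c+(1-c_1)^{J/2}$, which has the stated form.
\end{proof}

\section{Proofs of Results}

\subsection{Proof of Lemma~\ref{lem:key}}

Take $t=t_\alpha$, write $p(g):=p(g,t_\alpha)$, and put $T_\pm:=\pm Z^\circ-t_\alpha\sigma$. By \eqref{eq:mod} and \eqref{eq:Rh}, $\|U-Z^\circ\|\le C\gamma\ell\epsilon$ w.o.p.

\textbf{Part (i):} Let $m_\pm:=\max_\X T_\pm$ and $\mathsf g:=m_+-\max_{\X^L}T_+$. One has
\[
\pm U-t_\alpha\sigma=(1-\gamma)T_\pm+\gamma I_LT_\pm+\gamma\{t_\alpha(I_L\sigma-\sigma)\pm P_LZ^\circ\}.
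\]
Let $r:=t_\alpha\|I_L\sigma-\sigma\|+\|P_LZ^\circ\|$. By \eqref{eq:pilot} and \eqref{eq:kappa},
\[
\E r\le C/L+CK^{H-2}\ell\epsilon=o(\epsilon\ell^{-4H/\eta}).
\]
A multilinear interpolant attains its maximum at a node. Hence $M_+(0)\le m_+-\gamma\mathsf g+\gamma r$ and $M_-(0)\le m_-+\gamma r$. Since $\E\Psi(m_+,m_-)=1-\alpha$,
\[
\Gamma\ge\E\big[\Psi(m_+-\gamma\mathsf g,m_-)-\Psi(m_+,m_-)\big]-C\gamma\E r .
\]
The bracket is non-negative. It is at least $c\min\{\gamma\mathsf g,1\}$ on the event $\{m_++m_-\le0,\ |m_+|\le C\}$. This event has probability at least $(1-\alpha)/2$ for large $C$, because $\Psi$ vanishes when $m_++m_->0$ and $\E|m_+|$ is bounded. Lemma~\ref{lem:gap} now gives the bound on $\Gamma$.

The set $\mathcal K:=\{g:p(g)\ge1-\alpha+\Gamma/2\}$ is symmetric and convex. By \eqref{eq:lip}, it is closed and contains the uniform ball of radius $c\Gamma$. The remaining claims hold because $N$ is its Minkowski functional.

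\textbf{Part (ii):} Put $g:=4\gamma R_Lh$, $u:=\gamma^{1/(2H)}/L$ and $a:=C\gamma\ell\epsilon$. Then $u\ge n^{-1/2}$, and \eqref{eq:Rh} gives $\|g\|\le a$ and $\osc_g(u)\le C\gamma^{3/2}\ell\epsilon$.

Suppose that $\|U-Z^\circ\|\le a$. The suprema defining $M_\pm(0)$, $M_\pm(g)$ and $M_\pm(-g)$ can then be restricted to the set $\{T_\pm\ge m_\pm-4a\}$. By Lemma~\ref{lem:tie}, both of these sets have diameter at most $u$, except with probability $Ca\ell u^{-H}$. Let $x_\pm$ attain $M_\pm(0)$ and put $v:=(g(x_+),-g(x_-))$. With $M:=(M_+,M_-)$, it follows that, coordinate-wise,
\[
M(g)\le M(0)+v+r',\qquad M(-g)\le M(0)-v+r',
\]
where $r'=\osc_g(u)$ outside the exceptional events and $r'=2a$ on them. Since $p(g)=p(-g)$, \eqref{eq:Psi} and \eqref{eq:semi} yield
\[
p(0)-p(g)\le C(a^2+\E r')\le C\gamma^{3/2}\ell^3\epsilon .
\]
By part (i), $\gamma\le\ell^{-\kappa}$ and \eqref{eq:kappa}, this is at most $\Gamma/2$. Thus $N(g)\le1$.

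\textbf{Part (iii):} Put $v:=K/L$ and $\rho:=L^\zeta$, with $\zeta>0$ small. Call an increment $\Delta^k_\delta e(x)$ with $\delta\le v$ \emph{large} if its absolute value is at least $v^H\rho^{-2}$. Consider $q$ large increments in direction $k$ whose base points are pairwise at least $\sqrt v$ apart in coordinate $k$. Apply the hypothesis on $e$ to their signed sum. By (a),
\[
q^2v^{2H}\rho^{-4}\le Cv^{2H}\big(q+q^2v^{\eta/2}\big).
\]
For $\zeta<\eta/8$, this forces $q\le C\rho^4$. Take a maximal such family in each direction. Every block containing a large increment then lies in a union $S$ of at most $C\rho^4$ slabs of half-width $w:=2\sqrt v$. On all other blocks, $e$ oscillates by at most $dv^H\rho^{-2}$. Also, $\osc_e(v)\le Cv^H$. Hence $g:=\rho\gamma R_Le$ satisfies
\[
\|g\|\lesssim\rho\epsilon,\qquad \sup_{\X\setminus S}|g|\lesssim\epsilon/\rho .
\]

Let $x_\pm$ attain $M_\pm(g)$, so that $M_\pm(g)\le M_\pm(0)+|g(x_\pm)|$. If $\zeta<H/2$, then w.o.p.\ $T_\pm(x_\pm)\ge m_\pm-w^H$. By Lemma~\ref{lem:slab}, $x_\pm\in S$ has probability at most $C\rho^4w^c$, with $c$ not depending on $\zeta$. Therefore
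\[
p(0)-p(g)\lesssim\epsilon/\rho+\epsilon\rho^5w^c .
\]
For small $\zeta$, the right-hand side is smaller than $\epsilon$ by a power of $n$, whereas $\epsilon\lesssim\Gamma$. Hence $N(g)\le1$, and $N(\gamma R_Le)\le1/\rho\le n^{-c}$. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}

The claim on width holds by construction. Decreasing $\lambda$ if necessary, assume that $3H/8<\lambda<\min\{H,1/4\}$, and put $\delta_n:=\ell^2n^{-\lambda}$. By Lemma~\ref{lem:key}(i) and $L\le n^{3/8}$, every candidate satisfies $\epsilon\lesssim\Gamma$ and $\delta_n\le n^{-c}\Gamma$.

\textbf{Part (a): Gaussian and bootstrap approximation.} Two results of \citet{cckk} are used. Both hold uniformly over rectangles in $\R^m$, for vectors whose coordinate variances are bounded away from zero. First, a normalised sum of $n$ i.i.d.\ centred vectors with uniformly sub-exponential coordinates has rectangle probabilities within $C\{\log^5(mn)/n\}^{1/4}$ of their Gaussian counterparts. Second, centred Gaussian vectors whose covariances differ entry-wise by at most $\Delta$ have rectangle probabilities within $C\sqrt\Delta\log m$ of each other.

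Let $Q:=\id-\gamma R_L$, allowing $\gamma=0$. If $h=h\circ\pi$, the Lipschitz bounds after \eqref{eq:pilot} give $\|Qh-(Qh)\circ\pi\|\le CL\|h\|/n$. For any bounded $g$, the event $\|(Qh)\circ\pi+g\|_\sigma\le t$ is a rectangle in the $(n+1)^d$ values of $Qh$ on $\pi(\X)$. For $h=Z\circ\pi$, these values have variance at least $c_0^2$.

Apply the two results to compare $h=\G_n\psi_{\pi(\cdot)}$ and $h=Z^*$ with $h=Z\circ\pi$. Each of these processes has uniform norm at most $\ell$ w.o.p., conditionally on data in $\Omega_n$ in the case of $Z^*$. Absorb the remaining uniform errors using Condition~\ref{cond:est}, \eqref{eq:mod} and \eqref{eq:lip}. Uniformly in $g$ and $t\le t_\alpha+1$,
\begin{equation}\label{eq:clt}
\begin{split}
\big|\Prob[\|QZ_n+g\|_{\widehat\sigma}\le t]-p(g,t)\big|&\le C\ell n^{-\lambda},\\
\big|\widehat\Prob[\|QZ^*+g\|_{\widehat\sigma}\le t]-p(g,t)\big|&\le C\ell n^{-\lambda}\quad\text{on }\Omega_n .
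\end{split}
\end{equation}
The lower bound on the slope of $p_0$, together with \eqref{eq:lip}, then gives
\begin{equation}\label{eq:boot}
|\widehat t-t_\alpha|\le\delta_n,\qquad \sup_g|\widehat p(g)-p(g,t_\alpha)|\le\delta_n\qquad\text{on }\Omega_n .
\end{equation}
In particular, $|\widehat\Gamma/\Gamma-1|\le n^{-c}$ on $\Omega_n$, and the benchmark has coverage $1-\alpha+O(\delta_n)$. This proves the second inequality of the theorem.

\textbf{Part (b): The estimated seminorm.} Let $q:=1-\alpha+\Gamma/2$ and $\vartheta:=C\delta_n/\Gamma$. If $p(g)\ge q-2\delta_n$, log-concavity gives, for $C$ large enough,
\[
p\big((1-\vartheta)g\big)\ge(q-2\delta_n)^{1-\vartheta}(q+\Gamma/2)^\vartheta\ge q+2\delta_n .
\]
By \eqref{eq:boot}, on $\Omega_n$ the set $\{g:\widehat p(g)\ge1-\alpha+\widehat\Gamma/2\}$ therefore lies between $(1-\vartheta)\mathcal K$ and $(1-\vartheta)^{-1}\mathcal K$.

Let $\phi$ be the random function $\psi_{\pi(\cdot)}\ind{\sup_x|\psi_x|\le\ell}$ minus its mean, and put $h_n:=\G_n\phi$. W.o.p., $\|h_n-\G_n\psi_{\pi(\cdot)}\|\le1/n$. This truncation does not increase the variance of any linear functional. Bernstein's inequality and a union bound over $\pi(\X)^2$ give, w.o.p.,
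\begin{equation}\label{eq:hn}
\osc_{h_n}(u)\le\ell u^H\qquad\text{for all }u\ge n^{-1/2}.
\end{equation}
Let $b:=\gamma\sqrt nR_LF$ be the scaled bias, so that $\gamma\sqrt nR_L\widehat F=b+\gamma R_LZ_n$. Since $N(g)\le C\|g\|/\Gamma$, it follows that, on $\Omega_n$ and w.o.p.,
\begin{equation}\label{eq:Nhat}
|\widehat N-S_n|\le n^{-c}(1+S_n),\qquad S_n:=N(b+\gamma R_Lh_n).
\end{equation}

\textbf{Part (c): Concentration.} This part shows that there is a non-random $\bar N$ such that, on $\Omega_n$ and w.o.p.,
\begin{equation}\label{eq:conc}
\big|\min\{\widehat N,2\}-\bar N\big|\le n^{-c},\qquad \bar N\ge\min\{N(b),2\}.
\end{equation}
By \eqref{eq:hn} and \eqref{eq:Rh}, $N(\gamma R_Lh_n)\le\ell^{C_3}$ w.o.p.\ for some constant $C_3$. This variable is always polynomially bounded, so its mean is $\lesssim1$. If $N(b)\ge\ell^{C_3}+3$, take $\bar N=2$.

Otherwise, take $\bar N:=\min\{\E S_n,2\}$. Jensen's inequality gives $\E S_n\ge N(b)$, so it remains to prove that $S_n$ concentrates. All the functions involved lie in one finite-dimensional space. On that space, $N=\sup_\Lambda\Lambda$ for a countable symmetric family of linear functionals $\Lambda$. Thus
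\[
S_n=\sup_\Lambda\sum_{i=1}^nf_\Lambda(\mathcal W_i),\qquad
f_\Lambda:=n^{-1}\Lambda(b)+n^{-1/2}\Lambda(\gamma R_L\phi).
\]
These functions are bounded by some $B\lesssim(\epsilon\sqrt n)^{-1}\le n^{-1/4}$.

The standard deviation of $\Lambda(\gamma R_L\psi_{\pi(\cdot)})$ equals $\Lambda(\gamma R_L(e\circ\pi))$, where $e(x):=\E[\psi_x\varsigma]$ for some $\varsigma$ with $\E\varsigma^2\le1$. This $e$ satisfies the hypothesis of Lemma~\ref{lem:key}(iii), and $\|e\circ\pi-e\|\le Cn^{-H}$. Hence $\sup_\Lambda\V[\Lambda(\gamma R_L\phi)]\le n^{-c}$. Symmetrisation and contraction, as in \citet{massart}, give
\[
\mathsf v:=\E\sup_\Lambda\sum_if_\Lambda(\mathcal W_i)^2
\le C\Big\{\frac{N(b)^2}{n}+\sup_\Lambda\V[\Lambda(\gamma R_L\phi)]+B\,\E N(\gamma R_Lh_n)\Big\}\le n^{-c}.
\]
The inequality of \citet[Theorem 1.4]{talagrand}, which does not require centred functions, gives
\[
\Prob[|S_n-\E S_n|\ge z]\le C\exp\{-cz^2/(\mathsf v+Bz)\}.
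\]
With \eqref{eq:Nhat}, this proves \eqref{eq:conc}.

\textbf{Part (d): A fixed candidate.} Index the candidates by $j$; there are at most $\ell^2$ of them. Let $\Ev_j$ be the event that the band of candidate $j$ covers $F$, and let $\Ev_0$ be the corresponding event for the benchmark. Call $j$ \emph{active} if $\bar N_j\le1$. An active candidate has $N(b)\le1$, so $p(b,t_\alpha)\ge1-\alpha+\Gamma/2$. Also, $\sqrt n(\widehat F_{L,\gamma}-F)=QZ_n-b$. By \eqref{eq:clt}, \eqref{eq:boot} and \eqref{eq:lip},
\begin{equation}\label{eq:surplus}
\Prob[\Ev_j]-\Prob[\Ev_0]\ge\Gamma_j/2-C\Gamma_j/\ell-C\delta_n\ge\Gamma_j/3 .
\end{equation}

The estimator $\widehat F_{L,\gamma}$ agrees with $\widehat F$ at the nodes. On $\Ev_j\cap\Omega_n$, therefore, $|Z_n|\le\widehat t\,\widehat\sigma$ on $\X^L$. By \eqref{eq:hn}, this implies w.o.p.\ that $\|Z_n\|_{\widehat\sigma}\le\widehat t+C\ell\epsilon$. Hence $\Prob[\Ev_j\setminus\Ev_0]\le C\ell\epsilon$, by \eqref{eq:clt}, \eqref{eq:boot} and \eqref{eq:lip}. In view of \eqref{eq:surplus},
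\begin{equation}\label{eq:sym}
\Prob[\Ev_j\triangle\Ev_0]\le2\Prob[\Ev_j\setminus\Ev_0]\lesssim\Gamma_j .
\end{equation}

\textbf{Part (e): Selection.} Let $\widehat q_j$ be the probability of drawing candidate $j$, given the data. Define $w_j:=(\Gamma_jn^{-4(\bar N_j-1/2)_+})^\ell$ for active $j$ and $w_j:=0$ otherwise, and put $q_j:=w_j/(w_0+\sum_iw_i)$.

Let $\Omega$ be the part of $\Omega_n$ on which \eqref{eq:conc} holds for every candidate. On $\Omega$, active candidates have $\widehat w_j/w_j=1+O(\ell^2n^{-c})$, and the others have $\widehat w_j\le n^{-\ell/2}w_0$. After decreasing $c$, it follows that $|\widehat q_j-q_j|\le n^{-c}q_j+n^{-\ell/2}$ on $\Omega$. Therefore
\begin{align*}
\Prob[F\in\mathcal C_n]-\Prob[\Ev_0]
&=\sum_j\E\big[\widehat q_j(\mathbf 1_{\Ev_j}-\mathbf 1_{\Ev_0})\big]\\
&\ge\sum_jq_j\big\{\Prob[\Ev_j]-\Prob[\Ev_0]-n^{-c}\Prob[\Ev_j\triangle\Ev_0]\big\}-2\Prob[\Omega^c]-\ell^2n^{-\ell/2}.
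\end{align*}
Every term of the sum is non-negative by \eqref{eq:surplus} and \eqref{eq:sym}. Since $\Prob[\Omega^c]\le1/n+o(1/n)$, the result follows. \qed

\subsection{Proof of Theorem~\ref{thm:width}}

Take $\gamma=1/K$. By \eqref{eq:bias} and Lemma~\ref{lem:key}(i), the scaled bias of a candidate satisfies
\[
N(b)\le C\ell^{4H/\eta}K^s\sqrt n\,L^{H-s}.
\]
Let $L_*$ be the smallest power of two for which the right-hand side is at most $1/8$. Up to logarithmic factors, $L_*$ equals $n^{1/(2s-2H)}$. Since $4/3<s-H<\bar s$, the pair $(L_*,1/K)$ is a candidate.

By Lemma~\ref{lem:key}(ii) and \eqref{eq:hn}, this candidate has $S_n\le3/8$ w.o.p. By \eqref{eq:Nhat}, on $\Omega_n$ and w.o.p., it has $\widehat N\le1/2$. Its weight is then $\widehat\Gamma_*^\ell$, where $\widehat\Gamma_*\ge n^{-\beta}\ell^{-C}$. The benchmark and every candidate with $\widehat\Gamma<\widehat\Gamma_*/8$ have weight at most $8^{-\ell}\widehat\Gamma_*^\ell$. The conditional probability of drawing any of them is at most $(\ell^2+1)8^{-\ell}=o(1/n)$. Any other draw reduces the critical value by at least $\widehat\Gamma_*/(8\ell)$. The bound on $\widehat t$ is in \eqref{eq:boot}. \qed

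\subsection{Proof of Theorem~\ref{thm:lower}}

Deviations from the sample mean are ancillary and independent of it. It therefore suffices to consider randomised functions of $Y=f+Z$, where $f=\sqrt nF$.

Define $L$ by $L^{s-H}=M\sqrt n/\ell^2$, and put
\[
\tau(\omega):=\{L/(1+|\omega|)\}^{s-H}\ind{|\omega|\le L}.
\]
As a prior, let $f$ be a stationary centred Gaussian field with spectral measure $\tau^2\nu$, independent of $Z$. Summing over dyadic shells, its derivatives of order at most $s$ have variance at most
\[
L^{2(s-H)}\int_{|\omega|\le L}(1+|\omega|)^{2H}\nu(d\omega)\le C\ell L^{2(s-H)}.
\]
One more derivative multiplies this bound by at most $L^2$. Dudley's bound and Gaussian concentration then show that $f/\sqrt n\in\mathcal F_s(M)$ w.o.p.

Let $\widetilde Z:=\E[Z\mid Y]$. By Condition~\ref{cond:spec},
\[
\Cov(Z(x),\mu(Y))=\int\widehat\mu\,\varphi_x\,d\nu,\qquad
\V[\mu(Y)]\ge\int|\widehat\mu|^2(1+\tau^2)\,d\nu .
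\]
Since $\widetilde Z(x)$ is the projection of $Z(x)$ on the closed span of the $\mu(Y)$, the Cauchy--Schwarz inequality gives
\[
\V[\widetilde Z(x)]\le\int\frac{|\varphi_x|^2}{1+\tau^2}\,d\nu
\le CL^{-2H}+C\sum_{1\le2^j\le L}2^{-2jH}(2^j/L)^{2(s-H)}\le CL^{-2H},
\]
where the last step uses $s>2H$. The increments of $\widetilde Z$ have no larger variance than those of $Z$. Hence $\|\widetilde Z\|_\sigma\le\ell L^{-H}\lesssim n^{-\beta}$ w.o.p.

The process $Z-\widetilde Z$ is centred Gaussian and independent of $(Y,\check F)$. Moreover, $\sqrt n\check F-f$ equals $Z-\widetilde Z$ plus a function of $(Y,\check F)$. By the inequality of \citet{anderson}, a shift cannot increase the centred Gaussian probability of a symmetric convex set. Therefore
\[
\Prob\big[\|\sqrt n\check F-f\|_\sigma\le t\big]\le\Prob\big[\|Z-\widetilde Z\|_\sigma\le t\big]\le p_0(t)+n^{-\beta}\ell^C .
\]
Restricting the prior to $\mathcal F_s(M)$ proves the first claim. For the second, take $\check F$ to be the midpoint of the band, and use the lower bound on the slope of $p_0$ near $t_\alpha$. \qed

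\subsection{Proof of Lemma~\ref{lem:ex}}

\textbf{Part (i):} Boundedness and the Lipschitz assumptions give
\begin{equation}\label{eq:incr}
|\psi_{x+\delta\mathbf e_k}-\psi_x|\le C\ind{x_k<Y_k\le x_k+\delta}+C\delta .
\end{equation}
The covariance in Condition~\ref{cond:rough}(a) is therefore always at most $C\delta$. It is at most $C\delta u$ if $k=l$ and $|x_k-y_k|\ge u$. This proves (a) with $H=\eta=1/2$. It also shows that $x\mapsto\Sigma(x,x)$ is Lipschitz.

Let $\|h\|_{\mathrm{mix}}^2$ be the sum of the squared $L_2$ norms of the mixed derivatives of $h$. Given $h$ on $\X$, put $h_W:=a(\cdot,W)h/\E[a(\cdot,W)^2]$. Extend $h_W$, by reflection and a smooth cut-off, to a function supported in $\X^+$ with norm at most $C\|h\|_{\mathrm{mix}}$. Let $\varsigma$ be $\partial_1\cdots\partial_dh_W(Y)$ divided by the conditional density at $Y$. Then $\E[\varsigma\mid W]=0$, $\E[\psi_x\varsigma]=h(x)$ and $\E\varsigma^2\le C\|h\|^2_{\mathrm{mix}}$. Hence
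\begin{equation}\label{eq:dual}
\mu(h)^2\le C\|h\|_{\mathrm{mix}}^2\,\V[\mu(Z)] .
\end{equation}
Taking $h=1$ gives (c).

For (b), let $m:=\lceil2/\delta\rceil$ and $\phi_i(x):=(1-|mx_k-i|)_+$ for $i=0,\dots,m$. Then $\|\sum_iz_i\phi_i\|^2_{\mathrm{mix}}\le Cm\sum_iz_i^2$. Taking $z_i=\mu(\phi_i)$ in \eqref{eq:dual} gives $\sum_i\mu(\phi_i)^2\le Cm\V[\mu(Z)]$. Thus $V:=cm^{-1/2}\sum_i\xi_i\phi_i$, with independent standard normal $\xi_i$, is a summand with the required properties.

For Condition~\ref{cond:spec}, take $\nu(d\omega)=c\prod_k(1+\omega_k^2)^{-1}d\omega$. Its first requirement follows from \eqref{eq:dual} and Plancherel's theorem. Let $\Sigma_x$ be the function
\[
y\mapsto\E\big[a(x,W)a(y,W)\{G(x\wedge y\mid W)-G(x\mid W)G(y\mid W)\}\big]
\]
multiplied by a smooth cut-off that equals one on $\X$ and is supported in $\X^+$. Its mixed derivatives are bounded, and are Lipschitz on each orthant with vertex $x$. Hence $\|\Sigma_x(\cdot+\delta\mathbf e_k)-\Sigma_x\|^2_{\mathrm{mix}}\le C\delta$. Define $\varphi_x$ from $\Sigma_x$ by Fourier inversion. Plancherel's theorem gives $\int|\varphi_x|^2d\nu\le C$ and
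\[
\int(1-\cos\delta\omega_k)(1+|\varphi_x|^2)\,d\nu\le C\delta .
\]
Averaging over $\delta\in[0,2/u]$ and summing over $k$ gives the tail bound.

\textbf{Part (ii):} For group-wise distribution functions, $a(x,W)$ is the coefficient of group $W$ divided by its probability. For the target $z'\theta(x)$ in distribution regression, $a(x,W)=z'\mathcal J(x)^{-1}W$, where
\[
\mathcal J(x):=\E\big[G(x\mid W)\{1-G(x\mid W)\}WW'\big].
\]
Both are of threshold type. Each interval of length $1/n$ contains at most $\ell^2$ sample values of $Y_k$ w.o.p., so \eqref{eq:incr} gives $\sup_x|\G_n(\psi_x-\psi_{\pi(x)})|\lesssim n^{-1/2}$ w.o.p.

The same discretisation and Hoeffding's inequality bound the deviations of the sample scores, group frequencies and sample information matrices from their means by $\lesssim n^{-1/2}$, uniformly in $x$ and w.o.p. In the first case, $Z_n$ differs from $\G_n\psi$ only in using group frequencies in place of probabilities. In the second, the log-likelihood is concave with bounded third derivatives, and $\mathcal J$ is uniformly non-singular. Hence $\sup_x|\widehat\theta(x)-\theta(x)|\lesssim n^{-1/2}$, and a Taylor expansion of the score applies.

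In both cases, w.o.p., $\|Z_n-\G_n\psi\|\lesssim n^{-1/2}$, and the plug-in influence functions are uniformly within $\lesssim n^{-1/2}$ of $\psi$. Hoeffding's inequality then gives the same rate for $\widehat\Sigma$ and $\widehat\sigma$. This is enough for $\lambda=1/5>3/16$.

\textbf{Part (iii):} For a stationary field, let $\nu$ be the spectral measure and $\varphi_x(\omega)=e^{-i\omega'x}$. By (a), $\int(1-\cos\delta\omega_k)\,d\nu\le C\delta^{2H}$, and averaging as above gives the tail bound.

For the stated covariance, (c) is immediate, and increments in different directions are uncorrelated. The function $r(v)=\exp(-|v|^{2H})$ satisfies $|r'(v)|\le C|v|^{2H-1}$ and $|r''(v)|\le C|v|^{2H-2}$. For $k=l$, the covariance in (a) is therefore at most $C(\delta^{2H}+\delta u^{2H-1})$ when $|x_k-y_k|\le4u$, and at most $C\delta u|x_k-y_k|^{2H-2}$ otherwise. Thus (a) holds with $\eta=\min\{H,1-H\}$.

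Finally, the spectral density of $r$ is a symmetric stable density, which is at least $c(1+|\omega|)^{-1-2H}$. Hence \eqref{eq:dual} holds for functions of $x_k$ alone, with the Sobolev norm of order $H+1/2$ on $\R$. The Fourier transform of a hat function decays quadratically, so $\sum_iz_i\phi_i$ has squared Sobolev norm at most $Cm^{2H}\sum_iz_i^2$. As in part (i), $V=cm^{-H}\sum_i\xi_i\phi_i$ is a summand that verifies (b). \qed

\end{document}
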